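# Exact Minimax Delay for Quickest Detection in Sparse High-Dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine the minimax delay, including its constant, for detecting a sparse change of regression coefficients under Gaussian design. The sparsity may be any vanishing fraction of the dimension, and the batch size and signal-to-noise ratio are unrestricted as long as the delay is large and of smaller order than the run length to false alarm. One stopping time without tuning parameters attains the minimax delay. A polynomial-time version attains it outside one critical regime, and is always within a factor 4/3 of it.**

## I. Introduction

This paper asks how quickly a change in a high-dimensional linear model can be detected when the support and size of the change are unknown. We answer with matching upper and lower bounds, in which the dimension may grow at any rate relative to the false alarm constraint.

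Concretely, at each time $t$ we receive $(y_t,X_t)\in\mathbb R^m\times\mathbb R^{m\times p}$ with

$$y_t=X_t\beta_t+\epsilon_t, \tag{1}$$

and $\beta_t$ moves from $0$ to an unknown $s$-sparse vector $\beta$ after an unknown time $\nu$. The average run length (ARL) to false alarm must be at least $\gamma$.

Xu, Yu and Mei [1] proposed a CUSUM rule based on implicit regularization. They assume $m\ge C\log p$ and known upper and lower bounds on the nonzero coefficients. For fixed $\beta$, their Theorem 4.3 bounds the delay by

$$\frac{\log\gamma}{I(\beta)}+O\Big(1+\sqrt{\frac{\log\gamma}{m}}\Big), \tag{2}$$

where $I(\beta)$ is the Kullback–Leibler (KL) divergence per time step. This gives first-order optimality when $\log p\lesssim m\ll\log\gamma$, a range in which the dimension has no first-order effect.

We remove these assumptions and compute the effect of the dimension. For example, if the signal-to-noise ratio $\rho$ is bounded away from zero and the delay is large but $\gamma^{o(1)}$, Theorem 4.4 shows that the minimax delay is asymptotic to

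$$\frac2m\min\left\{\frac{\log\gamma}{\rho-\log(1+\rho)},\ \frac{\log\gamma+s\log(p/s)}{\rho}\right\}.$$

The theorem also covers $\rho\to0$, where further phases appear. Under the assumptions of [1], Theorem 4.5 replaces the square root in (2) by $(\log\log\gamma)/m$.

Several lines of work are related. In fixed dimension, remainders of order $\log\log\gamma$ or its square are known for adaptive CUSUM rules [2], [3]. The closest high-dimensional result is due to Chan [4], who studied mean shifts of a common fixed size in independent streams. He found exact delay constants in a range of polynomial sparsities, extending the Ingster–Donoho–Jin boundary [5], [6]. In regression, [7] gives fixed-sample detection boundaries, [8] gives risk exponents for orthogonal designs or samples much larger than $p$, and [9] gives offline change point rates. Reeves, Xu and Zadik [10] established the all-or-nothing sample size $2s\log(p/s)/\log(1+\rho)$ for binary signals with $s$ below $\sqrt p$ and $\rho$ large. These results do not determine the minimax delay in (1).

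Section II states the problem, and Section III constructs the stopping times. Section IV presents the results, Section V evaluates the constants, and Section VI contains the proofs.

## II. Problem Formulation and Background

### A. Mathematical Formulation

We use the model of [1], with the known noise level scaled to one. All entries of $X_t$ and $\epsilon_t$ are independent $N(0,1)$ variables. Under $\mathsf P_{\nu,\beta}$, we have $\beta_t=0$ for $t\le\nu$ and $\beta_t=\beta$ for $t>\nu$. Under $\mathsf P_\infty$ there is no change. Let $\mathscr F_t$ be the data filtration. The delays of Pollak [11] and Lorden [12] are

$$D_\beta(T)=\sup_{\nu\ge1}\mathsf E_{\nu,\beta}[T-\nu\mid T>\nu],\qquad \bar D_\beta(T)=\sup_{\nu\ge0}\operatorname{ess\,sup}\mathsf E_{\nu,\beta}[(T-\nu)_+\mid\mathscr F_\nu].$$

The criterion in [1] is $D_\beta$, and $D_\beta\le\bar D_\beta$. We prove lower bounds for $D_\beta$ and upper bounds for $\bar D_\beta$. Define

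$$\mathcal B=\{\beta:\|\beta\|_0\le s,\ \|\beta\|^2\ge\rho\},\qquad \mathcal D^*=\inf_{T:\,\mathsf E_\infty T\ge\gamma}\ \sup_{\beta\in\mathcal B}D_\beta(T),$$

where $\|\cdot\|$ is the Euclidean norm. Throughout, $\xi\sim N(0,1)$ and

$$I(\beta)=\frac{m\|\beta\|^2}2,\qquad \kappa=\log(1+\rho),\qquad J=\frac{\rho-\kappa}2,\qquad L=\log\frac ps.$$

### B. Review of the Likelihood of a Window

Stack the data of a time window into $(y,X)$, with $n$ rows. Let $P_\beta$ be its law when every row has coefficient $\beta$, and suppose $\|\beta\|^2=\rho$. The log-likelihood ratios against $P_0$ of $(y,X)$ and of $y$ alone are

$$\ell(\beta)=\frac{\|y\|^2-\|y-X\beta\|^2}2,\qquad \ell_y=\frac{\rho\|y\|^2}{2(1+\rho)}-\frac{n\kappa}2.$$

Under $P_\beta$, the first has mean $n\rho/2$ and variance $n(\rho+\rho^2/2)$. The second has mean $nJ$ and variance $n\rho^2/2$.

Multiply $X$ on the left by an orthogonal matrix that depends only on $y$ and has first row $y^\top/\|y\|$. Call the resulting rows $Z=X^\top y/\|y\|$ and $R_2,\dots,R_n$. By Gaussian conditioning, they are independent given $y$, with

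$$Z\sim N(\theta,I_p-uu^\top),\quad R_i\sim N(0,I_p-uu^\top),\quad u=\frac{\beta}{\sqrt{1+\rho}},\quad \theta=\frac{\|y\|\beta}{1+\rho}. \tag{3}$$

Here $\|\theta\|^2$ is distributed as $\frac\rho{1+\rho}\chi_n^2$. Since $\det(I_p-uu^\top)=1/(1+\rho)$, we have the inequality of densities

$$N(\theta,I_p-uu^\top)\le\sqrt{1+\rho}\;N(\theta,I_p). \tag{4}$$

Under $P_0$, the vectors $Z,R_2,\dots,R_n$ are standard normal and independent of $y$.

## III. Multiscale Quickest Detection

The procedure has three components: a marginal statistic $U$, a least-squares statistic $V$, and a schedule of windows. Both statistics use the chi-square Chernoff exponent

$$\phi_k(v)=\sup_{0\le\lambda<1/2}\Big\{\lambda v+\frac k2\log(1-2\lambda)\Big\}.$$

It equals $\frac12\{v-k-k\log(v/k)\}$ for $v\ge k$, and zero otherwise.

### A. Marginal Statistic $U$

As in [7], we use $\|y\|^2$ and $Z$. Let $K=\lceil8\log p\rceil$, and consider the following convex, nondecreasing, Lipschitz functions on $[0,\infty)$:

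- $g_{0,k}(v)=(v-k)_+$, for integers $0\le k\le K$;
- $g_{j,k}(v)=\cosh\sqrt{jv/k}$ on $[0,k]$, continued along its tangent for $v>k$, for integers $1\le j,k\le K$.

The second family is a truncated form of the classical statistic for symmetric sparse priors [5]. Define

$$\Phi_g=\sup_{\lambda\ge0}\Big\{\lambda\sum_{l=1}^pg(Z_l^2)-p\log Ee^{\lambda g(\xi^2)}\Big\},\qquad \Phi=\max_{j,k}\big(\Phi_{g_{j,k}}-2\log[(j+2)(k+2)]\big)_+.$$

Set $U_0=\phi_n(\|y\|^2)+\Phi$ and $U=U_0-\log(1+U_0)$.

### B. Least-Squares Statistic $V$

Let $\Pi_S$ be the projection onto the span of the columns of $X$ indexed by $S$. For a list $\mathcal S$ of nonempty subsets of $\{1,\dots,p\}$, put

$$V=\max_{S\in\mathcal S}\Big\{\phi_{|S|}(\|\Pi_Sy\|^2)-|S|\log\frac{2ep}{|S|}\Big\}.$$

The *full list* contains all nonempty subsets. The *screened list* contains, for each $k\le p$, the set of indices of the $k$ largest $|Z_l|$. The window statistic is $W=\max\{U,V\}$.

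### C. Windows and Thresholds

Let $M=\lceil\log^2(p\gamma)\rceil$ and $\gamma_i=2^{-i}\gamma$. For integers $0\le i\le\log_2\gamma$ and $1\le j\le M$, set

$$A_{i,j}=\log\big[11\,\gamma_i\,j^2\{\log_2(2\gamma_i)\}^2\big].$$

Long windows are inspected less often and have lower thresholds, in the spirit of multiscale testing [13].

**Algorithm 1.** At each time $t=1,2,\dots$:

1. For each pair $(i,j)$ such that $2^i$ divides $t$ and $j2^i\le t$, compute $W$ on the window $(t-j2^i,t]$.
2. Stop if $W\ge A_{i,j}$ for some such pair.

We write $T_{\rm full}$ and $T_{\rm scr}$ for the stopping times with the two lists. Neither uses $s$ or $\rho$.

## IV. Theoretical Properties

The false alarm guarantee does not depend on how the list is chosen.

**Lemma 4.1.** *For every $\gamma>1$ and every choice of lists, possibly data-dependent, Algorithm 1 satisfies $\mathsf E_\infty T\ge\gamma$.*

To describe the delay, define for $x\ge0$

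$$h(x)=\max_{0\le\alpha\le1}\Big\{\alpha L-\frac{\alpha(1+\alpha)x}2\Big\}=\begin{cases}L-x,&x\le2L/3,\\ (2L-x)_+^2/(8x),&x>2L/3,\end{cases}$$

$$\psi(x)=\tfrac14(1-e^{-x})^2e^{-h(x)}+(x/2-L)_+,\qquad \mathcal E(n)=nJ+s\,\psi(n\kappa/s). \tag{5}$$

The function $\mathcal E$ is continuous and strictly increasing in both $n$ and $\rho$. The next two lemmas show that it measures the worst-case evidence in $n$ rows. In both, $\varepsilon\in(0,1/4)$ is fixed, and the parameters follow any sequence with $s/p\to0$, $n_0\to\infty$ and $b\to\infty$.

**Lemma 4.2.** *Let $\mathcal E(n_0)\ge b$, $\beta\in\mathcal B$, and $(1+3\varepsilon)n_0\le n=O(n_0)$. With the full list,*

$$P_\beta\{W\ge(1+\varepsilon)b\}\to1.$$

*The same holds with the screened list if $n\ge\frac43(1+3\varepsilon)n_0$, or if no subsequence has $n_0\asymp b\asymp sL$.*

**Lemma 4.3.** *Let $\mathcal E(n_0)=b$, $n\le(1-3\varepsilon)n_0$, and $n\asymp n_0$. For a prior $\pi$ on $\mathcal B$, put $Q_\pi=\int P_\beta\,\pi(d\beta)$. Then*

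$$\inf_\pi Q_\pi\Big\{\log\frac{dQ_\pi}{dP_0}>(1-\varepsilon)b\Big\}\to0.$$

Let $d^*$ be the unique root in $(0,\gamma)$ of

$$\mathcal E(md^*)=\log(\gamma/d^*). \tag{6}$$

Our main result is the following.

**Theorem 4.4.** *Consider any sequence of $(m,p,s,\rho,\gamma)$ such that $s/p\to0$, $d^*\to\infty$ and $\gamma/d^*\to\infty$. Then*

$$\mathcal D^*\sim\sup_{\beta\in\mathcal B}\bar D_\beta(T_{\rm full})\sim d^*,\qquad \sup_{\beta\in\mathcal B}\bar D_\beta(T_{\rm scr})\le\Big(\frac43+o(1)\Big)d^*.$$

*The factor $4/3$ can be replaced by $1$ unless some subsequence has both $\rho\asymp1$ and $\log(\gamma/d^*)\asymp s\log(p/s)$.*

For the signals considered in [1], we also control the remainder. This bound includes the case of bounded delay.

**Theorem 4.5.** *Fix $s$ and $0<c\le C$. There are constants $\gamma_0,C_1,C_2,C_3$, depending only on $(s,c,C)$, with the following property. For all $m\ge1$, $p\ge s$, $\gamma\ge\gamma_0$, and every $\beta$ with exactly $s$ nonzero entries, all of modulus in $[c,C]$,*

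$$\bar D_\beta(T_{\rm scr})\le\frac{\max\{\log\gamma+s\log p,\ C_1\log p\}+C_2\log\log(p\gamma)}{I(\beta)}+C_3. \tag{7}$$

*For $T_{\rm full}$, the bound holds with $C_1=0$.*

Some remarks follow. In them, $b=\log(\gamma/d^*)$, $x=md^*\kappa/s$ and $I=m\rho/2$.

1) If $m\ge C_4\log p$, as in [1], then (7) is $\log\gamma/I(\beta)+O(1+m^{-1}\log\log\gamma)$. This improves (2), and it holds for Lorden's more demanding criterion.

2) Suppose that $\rho$ is bounded away from zero, or that $s=o(b)$. By (5) and (10) below, the first summand of $\psi$ contributes $o(b)$ to (6). Hence

$$\mathcal D^*\sim\frac2m\min\Big\{\frac b{\rho-\log(1+\rho)},\ \frac{b+s\log(p/s)}\rho\Big\}. \tag{8}$$

The first branch corresponds to detecting the increased variance of $y_t$. The second pays for the unknown support and then collects information at the full rate.

3) By (10), $b/(Id^*)=1-(\kappa/\rho)\min\{1,2L/x\}+o(1)$. So the known-parameter value $b/I$ is attainable if and only if $\max\{\rho,\ b/(sL)\}\to\infty$.

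4) For weak signals, the first summand of $\psi$ matters. If $\rho\to0$ and $x$ is bounded, then $\mathcal E(n)\sim n\rho^2/4+(s^2/p)\sinh^2(n\rho/2s)$ at $n=md^*$. If $s$ and $b$ are powers of $p$ with $b\ll s\ll\sqrt{pb}$, solving $s\psi(x)=b$ gives the constants that Chan [4] found for independent streams.

5) The statistics depend only on $X^\top X$, $X^\top y$ and $\|y\|^2$, which add over time. It suffices to store $O(M\log\gamma)$ such summaries. Given the univariate score functions, which do not depend on the data, $T_{\rm scr}$ needs memory and time per step polynomial in $(m,p,\log\gamma)$. Other supports, such as the one found by implicit regularization, can be added to the list without affecting any guarantee.

6) We do not determine the exact constant when $s\asymp p$, or whether a polynomial-time rule can attain $d^*$ in the exceptional regime of Theorem 4.4.

## V. Numerical Results

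Table I evaluates (8); it is not a simulation. It shows that the cost of the unknown support saturates, and does so sooner for stronger signals. The simulations in [1] use $\rho=4$.

| $s\log(p/s)/b$ | $\rho=0.1$ | $\rho=1$ | $\rho=4$ | $\rho=20$ |
|---|---|---|---|---|
| 0.5 | 1.50 | 1.50 | 1.50 | 1.18 |
| 2 | 3.00 | 3.00 | 1.67 | 1.18 |
| 10 | 11.00 | 3.26 | 1.67 | 1.18 |

TABLE I. Limit of $\mathcal D^*/(b/I)$.

## VI. Technical Details

We abbreviate "with probability tending to one" by w.h.p.

### Proof of Lemma 4.1

Under $P_0$, the variable $\|\Pi_Sy\|^2$ is stochastically at most $\chi^2_{|S|}$. By Chernoff's bound, each of $\phi_n(\|y\|^2)$, $\Phi_g$ and $\phi_{|S|}(\|\Pi_Sy\|^2)$ is at least $z$ with probability at most $e^{-z}$. The same holds for $\Phi$ and $V$, by union bounds over all $(j,k)$ and all subsets, because

$$\sum_{j,k\ge0}(j+2)^{-2}(k+2)^{-2}<1,\qquad \sum_{k\ge1}\binom pk\Big(\frac{2ep}k\Big)^{-k}\le1.$$

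Since $Z$ and $y$ are independent, $P_0(U_0\ge z)\le(1+z)e^{-z}$. Thus $P_0(U\ge z)\le e^{-z}$ and $P_0(W\ge z)\le2e^{-z}$.

The numbers $\log_2(2\gamma_i)$ are at least one and are spaced one apart. So for real $t\ge0$,

$$\mathsf P_\infty(T\le t)\le\sum_{i,j}\frac t{2^i}\,2e^{-A_{i,j}}\le\frac{2t}{11\gamma}\Big(\frac{\pi^2}6\Big)^2\le\frac t{2\gamma}.$$

Therefore $\mathsf E_\infty T\ge\int_0^{2\gamma}(1-t/2\gamma)\,dt=\gamma$. □

### Preliminaries for Lemmas 4.2 and 4.3

Write

$$x=n_0\kappa/s,\qquad a=s\psi(x),\qquad b_0=\mathcal E(n_0)=n_0J+a.$$

It suffices to prove each lemma along a further subsequence of any given subsequence. We therefore assume that $\rho$, $x$, $a/b_0$, $b/b_0$ and $x/(2L)$ converge in $[0,\infty]$. Let $r=\lim x/(2L)$.

For $L\ge1/4$ we have $\psi(x)\le x/2$, so

$$a\le n_0\kappa/2,\qquad n_0J\le b_0\le n_0\rho/2. \tag{9}$$

The first summand of $\psi(x)$ is at most $xe^{-L/8}$ if $x\le L$, and at most $x/L$ otherwise. Hence

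$$a=(n_0\kappa/2-sL)_++o(n_0\kappa). \tag{10}$$

Finally, $\rho^2=O(J+J^2)$ uniformly in $\rho$. If $\|\beta\|^2=\rho$ and $n\asymp n_0$, then $\operatorname{Var}\ell_y=O(b_0+b_0^2/n)$, and so

$$\phi_n(\|y\|^2)\ge\ell_y=nJ+o_P(b_0). \tag{11}$$

### Proof of Lemma 4.2

Since $\mathcal E$ increases with $\rho$, we may assume $\|\beta\|^2=\rho$. Fix a set $S$ of size $s$ containing the support of $\beta$. It is enough to show that $U_0$ or $V$ is at least $(1+2\varepsilon-o_P(1))b$.

For $g=g_{0,k}$, we have $P\{g(\xi^2)>z\}\le e^{-(k+z)/2}$. Integrating this tail gives, for $0\le\lambda<1/2$ and with $g$ evaluated at $\xi^2$,

$$Eg\le2e^{-k/2},\quad Eg^2\le8e^{-k/2},\quad Ee^{\lambda g}-1\le\frac{e^{-k/2}}{1-2\lambda},\quad E[e^{\lambda g}-1-\lambda g]\le\frac{4\lambda^2e^{-k/2}}{1-2\lambda}. \tag{12}$$

If $a=o(b_0)$, then (11) proves the claim. By (9), this covers $\rho\to\infty$. From now on, $\rho$ is bounded and $a\asymp b_0\to\infty$. By (4), any w.h.p. statement about $Z$ given $y$ may be proved under $N(\theta,I_p)$.

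**Case 1: $r\ge1$.** Here $sL=O(n\rho)$, and (10) gives $b_0=n_0\rho/2-sL+o(n_0\rho)$. Also $\|\Pi_Sy\|^2\ge2\ell(\beta)=(1+o_P(1))n\rho$. Since $s=o(n\rho)$, the full list gives

$$V\ge n\rho/2-sL-o_P(n\rho)\ge(1+3\varepsilon-o_P(1))b_0, \tag{13}$$

where the last step uses (9).

For the screened list, take $g=g_{0,k}$ with $k=\lceil2L\rceil$, and $\lambda=(1-L^{-1/2})/2$. By (12), $p\log Ee^{\lambda g}\le s\sqrt L$. The penalty in $\Phi$ is $O(\log L)$. Moreover,

$$\sum_lg(Z_l^2)\ge\|Z_S\|^2-sk=\frac{n\rho}{1+\rho}-2sL+o_P(n\rho).$$

Together with (11), this yields

$$U_0\ge\frac n2\Big(\rho-\kappa+\frac\rho{1+\rho}\Big)-sL-o_P(n\rho).$$

The function $\kappa-\rho/(1+\rho)$ vanishes at zero and has derivative $\rho/(1+\rho)^2\le1/4$. So the bracket is at least $3\rho/4$, and it is $(1-o(1))\rho$ when $\rho\to0$. As in (13), the claim follows if $n\ge\frac43(1+3\varepsilon)n_0$ or $\rho\to0$.

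It remains to treat $\rho\asymp1$, where $b_0\asymp n_0J\asymp n_0$. If $b=o(b_0)$, then (11) suffices. If $b\asymp b_0$ and $r<\infty$, we are in the excluded regime $n_0\asymp b\asymp sL$.

So let $r=\infty$, which means $sL=o(n)$. A chi-square union bound gives $\max_{|S'|=s}\|(Z-\theta)_{S'}\|^2=O_P(sL)$. Thus the screened set $\hat S$ of size $s$ satisfies

$$\|\theta_{\hat S}\|\ge\|Z_{\hat S}\|-o_P(\sqrt n)\ge\|Z_S\|-o_P(\sqrt n)\ge\|\theta\|-o_P(\sqrt n).$$

Let $\beta_{\hat S}$ be $\beta$ with the entries outside $\hat S$ set to zero. Since $\theta$ is a multiple of $\beta$ with norm of order $\sqrt n$, we get $\|\beta-\beta_{\hat S}\|=o_P(1)$. This difference is supported on $S$, and $\|X_S\|_{\rm op}=O_P(\sqrt n)$. Hence $\ell(\beta_{\hat S})=\ell(\beta)+o_P(n)$, and (13) holds for the screened list.

**Case 2: $r<1$.** We use only $U$, so the list plays no role. By (10), $n_0J=O(a)=o(n_0\kappa)$, which forces $\rho\to0$. Thus $\|\theta\|^2\ge sx_1$ w.h.p., where $x_1=(1+2\varepsilon)x$.

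By (11), it suffices to show that $\Phi\ge(1+2\varepsilon)a$ w.h.p. Since $\Phi$ is nondecreasing in each $|Z_l|$, we may take $Z\sim N(\theta,I_p)$ with $\|\theta\|^2=sx_1$.

For $g=g_{j,k}$, put $G(v)=Eg((\sqrt v+\xi)^2)$. This function is nondecreasing and convex. Indeed, $G(v)=Ec_N$, where $N$ is Poisson with mean $v/2$ and $c_l=Eg(\chi^2_{1+2l})$. The first and second differences of $(c_l)$ are nonnegative, because $g$ is nondecreasing and convex. Their expectations at $N$ are $2G'(v)$ and $4G''(v)$.

Let $\Gamma=\sum_lg(Z_l^2)-pG(0)$. Jensen's inequality over $S$ gives

$$E\Gamma\ge\Delta:=s\{G(x_1)-G(0)\}\ge(1+2\varepsilon)s\{G(x)-G(0)\}.$$

*Case 2a: $x\to x_0<\infty$.* Eventually $a=(s^2/p)\sinh^2(x/2)$. Fix $g$, and let $v_g=\operatorname{Var}g(\xi^2)$. Then $\Delta\asymp sx\asymp\sqrt{pa}$, so $\sqrt p\ll\Delta\ll p$. Since $g$ is Lipschitz, $\operatorname{Var}\Gamma=O(p)$.

Take $\lambda=\Delta/(pv_g)\to0$, and expand the cumulant generating function to second order. This gives

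$$\frac{\Phi_g}a\ge(1-o_P(1))\frac{\Delta^2}{2pv_ga}\ge(1-o_P(1))(1+2\varepsilon)^2\,\frac{\{G(x)-G(0)\}^2}{2v_g\sinh^2(x/2)}.$$

If $x_0=0$, the last fraction tends to one for $g=g_{0,0}$. If $x_0>0$, consider $g(v)=\cosh\sqrt{x_0v}$. It has $G(v)=e^{x_0/2}\cosh\sqrt{x_0v}$ and $v_g=e^{x_0}(\cosh x_0-1)$, so the fraction equals one at $x_0$. By dominated convergence as $k\to\infty$ and $j/k\to x_0$, some fixed $g_{j,k}$ makes the fraction at $x_0$ exceed $1/(1+\varepsilon)$. This function is eventually in the family, and its penalty is constant. The claim follows.

*Case 2b: $x\to\infty$.* The maximizer $\alpha=\min\{1,L/x-1/2\}$ in $h(x)$ is bounded away from zero. Put

$$k=\lceil(1+\alpha)^2x\rceil\le K,\qquad g=g_{0,k},\qquad q=e^{-\alpha^2x/2},\qquad \lambda=\tfrac14e^{(\alpha+1/2)x-L}\le\tfrac14.$$

Substitution shows that $4\lambda q=e^{-h(x)}$, and that

$$a\le\lambda sq,\qquad 4\lambda pe^{-k/2}\le sq. \tag{14}$$

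We have $\sqrt{k+1}-\sqrt{x_1}=(\alpha-\eta+o(1))\sqrt x$, where $\eta=\sqrt{1+2\varepsilon}-1>0$. So for some constant $c>0$, eventually

$$G(x_1)\ge P(\sqrt{x_1}+\xi\ge\sqrt{k+1})\ge qe^{cx}.$$

Since $G(0)\le2q$, it follows that $E\Gamma\ge sqe^{cx}/2$.

To bound the variance, we first note that $P(Z_l^2>k)\le Eg(Z_l^2)$. When $\theta_l=0$, this follows from Mills' inequality and the identity

$$Eg(\xi^2)=\sqrt{2k/\pi}\,e^{-k/2}+(1-k)P(\xi^2>k).$$

For other $\theta_l$, the density of $|Z_l|$ is tilted by the increasing function $\cosh(\theta_lz)$, which can only increase $E[g\mid g>0]$. The Gaussian Poincaré inequality now gives

$$\operatorname{Var}g(Z_l^2)\le4E[Z_l^2;Z_l^2>k]\le4(k+1)Eg(Z_l^2).$$

Use this bound on $S$, and use (12) and (14) off $S$. We obtain

$$\operatorname{Var}\Gamma\le8(k+1)E\Gamma+2sq/\lambda=o\big((E\Gamma)^2\big),$$

because $\lambda sq\ge a\to\infty$ and $k=O(x)$. Thus $\Gamma\ge sqe^{cx}/4$ w.h.p. By (12) and (14), on this event

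$$\Phi_g\ge\lambda\Gamma-8p\lambda^2e^{-k/2}\ge\lambda sq(e^{cx}/4-2)\ge a(e^{cx}/4-2).$$

The penalty is $O(\log x)$, so $\Phi/a\to\infty$ in probability. □

### Proof of Lemma 4.3

Here $b_0=b$. If $\rho\to\infty$, take a point mass with $\|\beta\|^2=\rho$. Then $\ell(\beta)=(1+o_P(1))nJ$ and $nJ\le(1-3\varepsilon)b$, which proves the claim. Assume from now on that $\rho$ is bounded.

Choose $s$ disjoint blocks of $B=\lfloor p/s\rfloor$ coordinates. Under the prior $\pi_+$, one coordinate is chosen uniformly and independently in each block and set to $\sqrt{\rho/s}$. All other coordinates are zero. The prior $\pi_\pm$ also attaches an independent uniform sign to each block. Write $Q_+$ and $Q_\pm$ for the two mixtures.

Let $\bar P$ be the law under which $y\sim N(0,(1+\rho)I_n)$ is independent of $X$. Then $\log(d\bar P/dP_0)=\ell_y$.

**Step 1: a fractional moment.** Let $\Lambda=dQ_+/d\bar P$. We claim that for every $n$ and $0<\alpha\le1/2$,

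$$E_{Q_+}\Lambda^\alpha\le2^s\exp\big\{\alpha(n\kappa/2-s\log B)_++\alpha^2n\kappa\big\}. \tag{15}$$

The proof combines the grouping of codewords used for sparse superposition codes [14] with a moment argument from channel resolvability [15].

Let $f_v$ be the density of $N(0,vI_n)$, so that $\Lambda=B^{-s}\sum_{\beta'}f_1(y-X\beta')/f_{1+\rho}(y)$. Fix the true $\beta$, with support $S$. For a set $F$ of blocks, let $\beta^F$ be $\beta$ with those blocks set to zero, and let $\rho_F=\rho|F|/s$.

At most $B^{|F|}$ vectors $\beta'$ differ from $\beta$ exactly on $F$. The columns they use in $F$ are independent of $(y,X_S)$. Integrating out those columns gives

$$E[\Lambda\mid y,X_S]\le\sum_FB^{|F|-s}\,\frac{f_{1+\rho_F}(y-X\beta^F)}{f_{1+\rho}(y)}.$$

The logarithm of the summand for $F$ is

$$-(s-|F|)\log B+\frac n2\{\kappa-\log(1+\rho_F)\}+\frac12\sum_{i=1}^n(\zeta_i^2-\zeta_i'^2),$$

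where $\zeta_i=y_i/\sqrt{1+\rho}$ and $\zeta_i'=(y-X\beta^F)_i/\sqrt{1+\rho_F}$. By concavity, $\log(1+\rho_F)\ge\kappa|F|/s$. So the nonrandom part is at most $(n\kappa/2-s\log B)_+$.

The pairs $(\zeta_i,\zeta_i')$ are independent and jointly normal, with unit variances and squared correlation $(1+\rho_F)/(1+\rho)$. Hence $(\zeta_i^2-\zeta_i'^2)/2$ is distributed as $\delta$ times a product of two independent standard normals, where $\delta^2=(\rho-\rho_F)/(1+\rho)\le\min\{1,\kappa\}$. Its moment generating function at $\alpha$ is $(1-\alpha^2\delta^2)^{-1/2}\le e^{\alpha^2\kappa}$. Conditional Jensen and the subadditivity of $z\mapsto z^\alpha$ now give (15).

**Step 2: the case $r>1$.** Here $n_0\kappa=O(b)$ and $sL=O(b)$. Apply Markov's inequality to (15) with $\alpha=L^{-1/2}$. Under $Q_+$,

$$\log\Lambda\le(n\kappa/2-sL)_++o_P(b)\le(1-3\varepsilon)a+o_P(b).$$

Adding $\ell_y$ and using (11) proves the lemma. In the remaining steps, $r\le1$.

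**Step 3: the posterior mean is small.** We pass from divergence to estimation error, as in [10]. Let $\bar u_i$ be the posterior mean of $u=\beta/\sqrt{1+\rho}$ under $\pi_+$, given $i$ rows. Put $n_1=\lfloor2s\log B/\kappa\rfloor$. Then $n_1\to\infty$, and eventually $n\le(1-2\varepsilon)n_1$.

By Jensen's inequality and (15) with $\alpha=L^{-1/2}$, the divergence $\mathrm{KL}(Q_+\|\bar P)$ for $n_1$ rows is at most

$$s\sqrt L+n_1\kappa/\sqrt L=o(n_1\kappa).$$

Given $i$ rows, let $(y',X')$ be the next row, and consider $y'\langle\bar u_i,X'\rangle/(2\sqrt{1+\rho})$. Its conditional mean under $Q_+$ is $\|\bar u_i\|^2/2$. Under $\bar P$, the logarithm of its exponential moment is $-\frac12\log(1-\|\bar u_i\|^2/4)\le\|\bar u_i\|^2/4$. By the Donsker–Varadhan inequality, this row contributes at least $E\|\bar u_i\|^2/4$ to the chain rule for KL.

Since $(\bar u_i)$ is a martingale, $E\|\bar u_i\|^2$ is nondecreasing. Summing over $n\le i<n_1$ gives

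$$E\|\bar u_n\|^2=o(\kappa). \tag{16}$$

**Step 4: the rows $R_i$ are negligible.** We now work under $Q_\pm$, where $y$ is independent of $\beta$. Using (3), factor

$$dQ_\pm/dP_0=e^{\ell_y}\Lambda_Z\Lambda_R.$$

Here $\Lambda_Z$ is the likelihood ratio of $Z$ given $y$, and $\Lambda_R$ is that of $(R_2,\dots,R_n)$ given $(y,Z)$.

Let $\mathscr G_i=\sigma(y,Z,R_2,\dots,R_{i-1})$, and let $u,u'$ be independent posterior draws given $\mathscr G_i$. By a Gaussian integral, the chi-square divergence of the conditional law of $R_i$ from $N(0,I_p)$ is

$$E\big[(1-\langle u,u'\rangle^2)^{-1/2}-1\mid\mathscr G_i\big]\le C\,\big\|E[uu^\top\mid\mathscr G_i]\big\|_{\rm F}^2.$$

The inequality holds because $\|u\|^2=\rho/(1+\rho)$ stays away from one.

The expected squared Frobenius norm can only increase if we condition instead on all the data and all the block signs. Given the signs, flipping columns turns the model into that of $\pi_+$, where $0\le\langle u,u'\rangle\le\rho$. So this expectation is at most $\rho E\|\bar u_n\|^2$, which is $o(\rho^2)$ by (16). Since KL is at most chi-square, the chain rule gives

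$$E\log\Lambda_R=o(n\rho^2)=o(b).$$

Under the alternative, the negative part of any log-likelihood ratio has mean at most one. Hence $\log\Lambda_R=o_P(b)$.

**Step 5: the vector $Z$.** Put $\mu^2=\|\theta\|^2/s$, which is a function of $y$. Since $\rho/(1+\rho)\le\kappa$, we have $\mu^2\le(1-2\varepsilon)x$ w.h.p. Condition on such a $y$. All bounds below are uniform in it.

Let $\tilde Q$ be the mixture of $N(\theta,I_p)$ over $\pi_\pm$, and let $\tilde\Lambda$ be its density relative to $N(0,I_p)$. By (4), $\Lambda_Z\le\sqrt{1+\rho}\,\tilde\Lambda$, and the law of $Z$ is at most $\sqrt{1+\rho}\,\tilde Q$. In view of (11) and Step 4, it suffices to prove that under $\tilde Q$,

$$\log\tilde\Lambda\le(1-2\varepsilon)a+o_P(b). \tag{17}$$

The ratio $\tilde\Lambda$ is a product of $s$ independent block factors. The first is

$$1+w=\frac1B\sum_{l\le B}H(Z_l),\qquad H(z)=e^{-\mu^2/2}\cosh(\mu z).$$

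*Bounded $x$.* Write $E_0$ for expectation under $N(0,I_p)$. Then $E_0w=0$, and

$$E_0w^2=\frac{2\sinh^2(\mu^2/2)}B\le(2+o(1))(1-2\varepsilon)^2\psi(x).$$

Since $|H(z)-1|\le C\mu^2e^{C|z|}$, we have $E_0w^4=O(x^4/B^2)$. Thus $E_0|w|^3=O(x^3B^{-3/2})=o(\psi(x))$. For all $w\ge-1$,

$$(1+w)^{1+\varepsilon}\le1+(1+\varepsilon)w+\tfrac12\varepsilon(1+\varepsilon)w^2+C|w|^3.$$

Consequently, eventually

$$E_{\tilde Q}\tilde\Lambda^\varepsilon=\{E_0(1+w)^{1+\varepsilon}\}^s\le e^{\varepsilon(1-2\varepsilon)a}.$$

Markov's inequality gives (17).

*Diverging $x$.* Let $\alpha$ be the maximizer in $h((1-\varepsilon)x)$. Since $r\le1$, eventually $\alpha\ge\varepsilon/2$. By symmetry, we may assume that the first coordinate of the block has mean $\mu$. Apply Jensen's inequality to the other coordinates, and then use $\log(1+z)\le z^\alpha/\alpha$:

$$E_{\tilde Q}\log(1+w)\le E\log\Big(1+\frac{H(\mu+\xi)}B\Big)\le\frac{EH(\xi)^{1+\alpha}}{\alpha B^\alpha}\le\frac{e^{\alpha(1+\alpha)\mu^2/2}}{\alpha B^\alpha}.$$

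The last step uses the convexity of $z^{1+\alpha}$. Since $B\ge e^L/2$ and $h$ is nonincreasing, the right side is at most

$$\frac2\alpha\exp\{-h((1-\varepsilon)x)-\alpha\varepsilon x/2\}=o(e^{-h(x)})=o(\psi(x)).$$

So $E_{\tilde Q}(\log\tilde\Lambda)_+\le1+o(a)$, and (17) follows. □

### Proof of Theorem 4.4

Let $n_0=md^*$ and $b=\log(\gamma/d^*)=\mathcal E(n_0)$. Both diverge. Fix $\varepsilon\in(0,1/4)$.

*Upper bounds.* Choose $i$ with $\varepsilon d^*/2<2^i\le\varepsilon d^*$, and let $j=\lceil(1+3\varepsilon)d^*/2^i\rceil$. Then $j$ is bounded, so eventually $j\le M$ and $A_{i,j}=b+O(\log b)\le(1+\varepsilon)b$.

Starting from the first multiple of $2^i$ that is at least $\nu$, cut time into consecutive windows of length $j2^i$. The algorithm inspects each of them. They are independent of one another and of $\mathscr F_\nu$. By Lemma 4.2, each triggers an alarm with probability $1-o(1)$. This is uniform over $\mathcal B$, since the lemma allows any sequence of $\beta$. Hence

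$$\sup_{\beta\in\mathcal B}\bar D_\beta(T_{\rm full})\le2^i+\frac{j2^i}{1-o(1)}\le(1+5\varepsilon+o(1))d^*.$$

For $T_{\rm scr}$, the same argument works with $j=\lceil\frac43(1+3\varepsilon)d^*/2^i\rceil$. It also works with the original $j$ unless $n_0\asymp b\asymp sL$ along a subsequence. By (9), $n_0\asymp b$ forces $\rho\asymp1$, which gives the stated exception.

*Lower bound.* We apply Lai's change of measure [16] to a mixture. Let $\mathsf E_\infty T\ge\gamma$ and $k=\lfloor(1-3\varepsilon)d^*\rfloor$. There is a $\nu\ge1$ with $\mathsf P_\infty(T>\nu)>0$ and

$$\mathsf P_\infty(T\le\nu+k\mid T>\nu)\le2k/\gamma.$$

Otherwise $\mathsf P_\infty(T>1+lk)\le(1-2k/\gamma)^l$ for all $l\ge0$, which would give $\mathsf E_\infty T\le1+\gamma/2<\gamma$.

The past at time $\nu$ has the same law under $\mathsf P_\infty$ and every $\mathsf P_{\nu,\beta}$. It is independent of the next $n=mk$ rows. Take a prior from Lemma 4.3, and split according to whether the likelihood ratio of these rows exceeds $e^{(1-\varepsilon)b}$. Then

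$$\int\mathsf P_{\nu,\beta}(T\le\nu+k\mid T>\nu)\,\pi(d\beta)\le\frac{2k}\gamma e^{(1-\varepsilon)b}+o(1)\le2e^{-\varepsilon b}+o(1).$$

The right side tends to zero and does not depend on $T$. Thus $\mathcal D^*\ge(1-o(1))k$. Lemma 4.1 shows that both proposed rules meet the ARL constraint. Letting $\varepsilon\downarrow0$ completes the proof. □

### Proof of Theorem 4.5

All constants depend only on $(s,c,C)$. Let $z=\log(p\gamma)$ and $I=I(\beta)\asymp m$. Let $A$ be the numerator in (7), so that $A\asymp z$. We use only the windows with $i=0$.

Let $\ell_k$ be $\ell(\beta)$ computed on the first $k$ post-change steps. This is a random walk with drift $I$ and step variance $O(I)$. Put $\tau=\inf\{k:\ell_k>A\}$. Lorden's inequality [17] bounds the mean overshoot by $E(\ell_1)_+^2/E\ell_1$. With Wald's identity, this gives

$$E\tau\le A/I+O(1).$$

Markov's inequality gives $P(\tau>M)=O(1/z)$. Kolmogorov's inequality gives $P\{\tau\le A/(2I)\}=O(1/z)$.

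On a window of $n$ post-change rows, each coordinate of $X^\top y/n-\beta$ is an average of independent centered variables with bounded subexponential norm. By Bernstein's inequality, there is a $c'>0$ such that

$$\|X^\top y/n-\beta\|_\infty<c/2$$

holds simultaneously for the windows $(\nu,\nu+k]$ with $A/(2I)<k\le M$, except with probability at most $2pMe^{-c'A}$. This probability is $O(1/z)$ if $C_1\ge1/c'$ and $C_2\ge3/c'$. Whenever the inequality holds, the support of $\beta$ is in the screened list. For the full list, this step is unnecessary.

So with probability $1-O(1/z)$, we have $\tau\le M$ and the true support is listed for the window $(\nu,\nu+\tau]$. If $C_2\ge s+7$ and $\gamma_0$ is large enough, then on this event

$$V\ge\phi_s(2A)-s\log(2ep)\ge A-s\log p-s\log z\ge\log\gamma+7\log z\ge A_{0,\tau}.$$

Thus an alarm has been raised by time $\nu+\tau$.

If the event fails, repeat the argument with fresh data from time $\nu+\min\{\tau,M\}$. These cycles are independent, identically distributed, and independent of $\mathscr F_\nu$. Wald's identity yields

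$$\bar D_\beta(T)\le\frac{E\tau}{1-O(1/z)}\le\frac AI+O(1),$$

which is (7). □
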